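# Maintenance and erasure of working memory by untuned inputs: sharp conditions on the neuronal nonlinearity in rate networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In attractor models of visuospatial working memory, a direction is stored in a tuned profile of activity. Many of the signals that control this profile, such as background drive, global inhibition and the reset at the end of a trial, are untuned. We study what such signals can do in a population of rate neurons with a smooth transfer function, on a ring or on a sphere of any dimension. We first consider connectivities whose harmonics lie below the geometric sequence defined by the first two; these include cosine, Gaussian and von Mises profiles. We prove that the following law holds, for all coupling strengths, exactly when an explicit power of the neuronal gain is concave in the firing rate: under any untuned input, a memory of any size and shape grows no faster than an infinitesimal modulation of the homogeneous state with the same population rate. The same condition decides whether tuned persistent activity can coexist with a stable baseline under arbitrarily strong global inhibition. On the ring, with a power-law transfer function of exponent $p>1$, it can if and only if the ratio of the second to the first harmonic exceeds $p/(2p-1)$. Finally, for transfer functions that flatten to zero at low input, global excitation can erase the memory of every inhibition-dominated ring network with a stable baseline if and only if the transfer function does not grow exponentially.

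**Keywords:** working memory, persistent activity, ring model, neuronal transfer functions, memory erasure, global inhibition

## Introduction

When a monkey has to remember the location of a cue for a few seconds, neurons in its prefrontal cortex remain active in a way that depends on that location. Many of them raise their rate transiently when the delay ends [1]. Activity during the delay need not be steady and may come in bursts [2]. A theory of working memory should therefore say when a tuned state can persist, whether fluctuations of the overall activity help it persist, and how it is removed.

In the classical description, the memory is a bump of activity in a network whose connections depend on the difference between preferred directions [3–5]. In spiking networks of this kind, exciting all the neurons can switch the bump off [5, 6].

Suarez-Perez, Harish and Hansel [7] asked how these properties depend on the neuronal transfer function (TF). For cosine connectivity and piecewise linear TFs, they showed that a bump can coexist with a homogeneous state when the slope of the TF either increases or decreases. Prolonged inhibition erases the bump in the first case, and prolonged excitation in the second. A brief excitatory pulse erased it in every case they examined, which suggested that this mechanism does not depend on the nonlinearity. They also pointed out that neuronal nonlinearities should be of no help when strong feedback fixes the population rates. Their analysis uses the few order parameters of the cosine model, and it leaves open what happens for other TFs and connectivities.

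The closest rigorous work concerns aggregation–diffusion energies, whose critical points include the steady states of a rate network with a prescribed mean rate. Power laws have been analyzed for cosine interactions on the circle [8] and on spheres [9]. For general interactions, Carrillo and Gvalani [10] gave sufficient conditions for continuous and for discontinuous transitions. In the case that corresponds to an exponential TF on the ring, Mun and Rosenzweig [11] found a sharp condition on the Fourier coefficients under which the homogeneous state is the only global minimizer up to its instability. They obtained uniqueness of steady states up to half that coupling. Each of these works treats a particular family of nonlinearities at a fixed mean rate.

Here we treat general TFs, broad classes of connectivity, and untuned inputs with any time course. We bound the growth of a memory in terms of the population rate alone, and we find exactly when this bound coincides with the linear theory. This gives a necessary and sufficient condition for selective persistent activity under strong global inhibition. We then determine which TFs allow erasure by global excitation. The main tool is an inequality for gradients of harmonic functions that builds on results of Stein and Weiss [12] and Weissler [13]. Proofs are in the Methods.

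## Results

### A rate network with untuned input

Neurons are labeled by a preferred direction $x$ on the unit sphere of $\mathbb R^n$, $n\ge2$. The ring is the case $n=2$. We write $\langle f\rangle$ for the average over directions, $\|f\|^2=\langle f^2\rangle$, and $f=\sum_{k\ge 0} f_k$ for the expansion in spherical harmonics. The synaptic activity $m(x,t)$, a continuous function of $x$, and the firing rate $r(x,t)$ obey

$$\tau\dot m=-m+r,\qquad r=g(I),\qquad I=h(t)+J*m. \tag{1}$$

The TF $g$ is nondecreasing, nonconstant and locally Lipschitz. The connectivity $J(x,y)$ is a Lipschitz function of the angle between $x$ and $y$, and $(J*m)(x)=\langle J(x,\cdot)m\rangle$. Its harmonics $J_k$ are defined by $(J*m)_k=J_km_k$. On the ring, our $J_1$ is half that of [7].

The untuned input $h$ is any piecewise continuous function. It may contain external signals, as well as feedback from an untuned inhibitory population with any nonlinearity, time constants and delays. We also absorb the constant part of the connectivity into $h$, so that $J_0=0$.

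We define the **population rate** $R$ and the **amplitude** $A$ of the memory by

$$R(t)=\langle r\rangle,\qquad A^2=\sum_{k\ge1}k\,|J_k|\,\|m_k\|^2 .$$

The amplitude vanishes exactly when the recurrent input is untuned.

### The population rate bounds the growth of a memory

To each $c\in[0,1)$ we associate the exponent

$$s=\frac{2(n-1)}{n(1-c)}-1\ \ge 0. \tag{2}$$

The interior points of the range of $g$ are called *interior rates*. A positive function $\Gamma$ of the interior rates is *$s$-concave* if $\Gamma^s$ is concave, or if $\log\Gamma$ is concave when $s=0$. Such functions are set to zero at the endpoints of the range.

**Theorem 1.** *Let $L>0$ and $c\in[0,1)$, and suppose that*

$$J_k\le L\,c^{k-1}\qquad\text{for all }k\ge1, \tag{3}$$

*with $0^0=1$. Let $\Gamma$ be $s$-concave and satisfy $g'(I)\le\Gamma(g(I))$ for almost every $I$. Then every solution of (1), under every untuned input, satisfies*

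$$A(t)\le A(0)\,\exp\left(\frac1\tau\int_0^t\big[L\,\Gamma(R(t'))-1\big]\,dt'\right). \tag{4}$$

The profile may be large and have several peaks, and the negative harmonics of $J$ are unrestricted.

**Slowly decaying harmonics.** On the ring, for $s>0$, the factor $c^{k-1}$ in (3) can be replaced by $\prod_{l=1}^{k-1}ls/(ls+1)$, which decays only algebraically. This uses an inequality of Kulikov [14]. For $s=1$ the condition becomes $J_k\le L/k$, the one found in [11].

**Other synaptic kinetics.** If all $J_k\ge0$, the amplitude of the profile $r$ is at most $L\Gamma(R)$ times that of $m$. Suppose that $m$ is obtained by filtering $r$ with a kernel $\alpha\ge0$, such as a delayed mixture of AMPA and NMDA currents. The triangle inequality then gives $A(t)\le\int_0^\infty\alpha(t')\,L\Gamma(R(t-t'))\,A(t-t')\,dt'$.

### Persistence and selectivity under strong inhibition

We call $g$ **smooth** if, in addition, it is nonnegative, is $C^3$ with $g'>0$ on an open interval, and is constant on each side of that interval. The interval may be unbounded. The **gain** at an interior rate $y$ is

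$$G(y)=g'\big(g^{-1}(y)\big).$$

We call $J$ **regular** if $J_1>J_2\ge0$ and (3) holds with $L=J_1$ and $c=J_2/J_1$. The cosine is regular. So is every connectivity whose harmonics are positive, decreasing and log-concave in $k$. This covers wrapped Gaussian (heat kernel), von Mises and Poisson profiles of every width.

Along a homogeneous trajectory, an infinitesimal first harmonic obeys $\tau\dot m_1=[J_1G(R)-1]\,m_1$. The best bound one could hope for is therefore (4) with $L\Gamma=J_1G$.

To relate this bound to bistability, we add global inhibition and an external signal $u(t)$:

$$h(t)=g^{-1}(R_0)-\kappa\big(\langle m\rangle-R_0\big)+u(t). \tag{5}$$

Here $R_0$ is an interior rate. For $u=0$ the constant $m\equiv R_0$ is a steady state, the *baseline*. We call it *stable* if $G(R_0)\sup_kJ_k<1$. The network is *inhibition dominated* if $\kappa>\|J\|_\infty$. A *state* is a continuous profile with values in the range of $g$.

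**Theorem 2.** *Let $g$ be smooth and $J$ regular, and define $s$ by (2) with $c=J_2/J_1$. For the networks with connectivity $\sigma J$, $\sigma>0$, the following are equivalent.*

*(a) The gain $G$ is $s$-concave; equivalently, $g'g'''\le(2-s)\,g''^2$ on the interval where $g$ increases.*

*(b) For every $\sigma$ and every untuned input, all solutions satisfy (4) with $L\Gamma=\sigma J_1G$.*

*(c) For every $\sigma$ and every stable baseline $R_0$, the baseline of (5) with $u=0$ attracts all states once $\kappa$ is large enough.*

*If (a) fails, there are $\sigma$, a stable baseline $R_0$ and $A_*>0$ with the following property. For every $\kappa>\sigma\|J\|_\infty$ and $u=0$, the trajectories from a nonempty open set of states keep $A\ge A_*$ forever and approach a set of tuned steady states. These steady states have population rates $R_0+O(1/\kappa)$.*

Thus, among regular connectivities, only the ratio $J_2/J_1$ matters. Checking (a) for common TFs gives the following thresholds.

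| TF | Gain $G(y)$ | Memory under arbitrarily strong inhibition is possible if and only if |
|---|---|---|
| $\max(I,0)^p$, $p>1$ | $p\,y^{1-1/p}$ | $J_2/J_1>\dfrac{n+2p-2}{n(2p-1)}$ |
| $1/(1+e^{-I})$ | $y(1-y)$ | $J_2/J_1>1/n$ |
| $\log(1+e^I)$ | $1-e^{-y}$ | $J_2/J_1>1/n$ |
| $e^I$ | $y$ | $J_2/J_1>1/n$ |

On the ring, a wrapped Gaussian of standard deviation $w$ has $J_2/J_1=e^{-3w^2/2}$. It must be narrower than about $30^\circ$ for a quadratic TF, and narrower than about $39^\circ$ for a logistic TF.

### Oscillations and bursts

Since (4) holds for every input, it also constrains memories that are not steady states.

**Corollary.** *Let $g$ be smooth and $J$ regular, with $G$ both concave and $s$-concave for the exponent $s$ of Theorem 2. Let $\bar R$ be an interior rate.*

*(i) If $J_1G(\bar R)<1$, then $A$ decays exponentially along every solution of (1) whose population rate has long-time average $\bar R$, whatever the untuned input.*

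*(ii) If $J_1G(\bar R)>1$, then for some constant input there is a steady state with $A>0$ and population rate $\bar R$.*

The hypotheses hold for all the TFs in the table when $J_2/J_1$ does not exceed the listed threshold. Apart from the borderline case $J_1G(\bar R)=1$, the corollary identifies all the interior mean rates compatible with a memory. Periodic, bursting or chaotic modulation adds nothing to those available with steady firing.

### Switch-off by global excitation

We now allow any Lipschitz connectivity, and ask whether a signal $u\ge0$ in (5) can return the network to its baseline. We say that $g$ **grows exponentially** if there are $a>0$, $b>1$ and $I_0$ such that

$$g(I+a)\ge b\,g(I)>0\qquad\text{for all }I\ge I_0. \tag{6}$$

**Theorem 3.** *Let $g$ be smooth, with $g(I)\to0$ and $g'(I)\to0$ as $I\to-\infty$.*

*(i) Suppose that $g$ does not grow exponentially. For every inhibition-dominated network with a stable baseline and every $B>0$, there is one rectangular excitatory pulse after which all initial states with $m\le B$ converge to the baseline.*

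*(ii) Suppose that $g$ grows exponentially. There is an inhibition-dominated ring network with a stable baseline and a nonempty open set of states that no excitation can erase. From these states, under every $u(t)\ge0$ and at all times, $\langle m\rangle\ge R_0/2$ and at least 99% of the activity lies in some arc of length one radian.*

## Discussion

### Mechanisms of switch-off

Under condition (a), a memory fades whenever the integral of $1-J_1G(R)$ tends to $+\infty$. Prolonged inhibition and prolonged excitation are two ways of moving the population rate to a region of low gain. The shape of the bump and the origin of the signal play no role in this sufficient condition.

A brief pulse acts differently. It adds a nearly uniform amount of activity, and the tuning decays during the inhibition that follows. Theorem 3 confirms the generality suggested in [7] and locates its limit. With exponential growth, a fixed difference of inputs maintains a large ratio of rates however strong the drive, so the pulse reproduces the bump.

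### The interpretation of neuronal nonlinearities

The accelerating piecewise linear TF of [7] stands for the power law that noise produces near threshold [15]. Theorem 2 separates the two. A gain that jumps at an interior rate violates (a), as does any sufficiently close smooth approximation of it. A power law with $p>1$ satisfies (a) when the connectivity is a cosine. To support a memory under arbitrarily strong inhibition, it needs narrower connections.

### Relation to balanced networks

For large $\kappa$, the steady population rate in (5) is fixed to leading order by a linear equation, as in a balanced network [16]. Theorem 2 shows that this alone does not make neuronal nonlinearities irrelevant. When (a) fails, they sustain a memory with a vanishing change of the population rate and without synaptic plasticity. Only the untuned feedback is strong here, so this does not contradict the theory of networks in which all couplings are strong.

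### Scope of the rate model

We have not treated spiking dynamics, or a tuned inhibitory population with its own nonlinearity and kinetics. Statement (c) concerns large $\kappa$. With weaker inhibition, a memory may coexist with a stable baseline even under (a), but a steady memory must then move the population rate to a value at which $J_1G\ge1$.

## Methods

### Gradients of harmonic functions

We write $[f]_\rho$ for the average of $f$ over the sphere of radius $\rho$ in $\mathbb R^n$, and $|\cdot|$ for the Euclidean norm of a vector or tensor. For $s>0$ put $q=2s/(1+s)\in(0,2)$. Relation (2) becomes

$$c=1-(2-q)\frac{n-1}{n}. \tag{7}$$

**Lemma 1.** *Let $U$ be a vector-valued harmonic function in the unit ball, with homogeneous parts $U_k$. If $q\in(0,2)$ and $c\ge0$ satisfy (7), then for $\rho<1$*

$$\big[|\nabla U|^q\big]_\rho^{2/q}\ \ge\ \sum_{k\ge1}c^{k-1}\big[|\nabla U_k|^2\big]_\rho. \tag{8}$$

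For scalar $U$, the case $c=0$ follows from the subharmonicity theorem of Stein and Weiss [12], whose matrix estimate we use, and the case $n=2$ is Weissler's inequality [13]. The Hölder step below is familiar from proofs of uniform convexity, as in [17].

*Proof.* We prove (8) with the sum restricted to $k\le K$, for all $U$ at once, by induction on $K$. The case $K=0$ is trivial.

Put $F=\nabla U$. This function is harmonic, with homogeneous parts $F_k=\nabla U_{k+1}$. Let $v=(|F|^2+\varepsilon)^{1/2}$ with $\varepsilon>0$.

The Hessian of each component $U^j$ is symmetric and traceless, so its operator norm is at most $\sqrt{(n-1)/n}$ times its Euclidean norm. Since $v\nabla v=\sum_j(\nabla^2U^j)\nabla U^j$, the Cauchy–Schwarz inequality gives $|\nabla v|^2\le\frac{n-1}{n}|\nabla F|^2$. Using $\Delta v^2=2|\nabla F|^2$ and (7), we find

$$\Delta v^q=q\,v^{q-2}\big(|\nabla F|^2-(2-q)|\nabla v|^2\big)\ \ge\ q\,c\,v^{q-2}|\nabla F|^2 .$$

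Regard spherical averages as smooth radial functions on the ball. Averaging commutes with $\Delta$, and $2/q>1$, so

$$\Delta[v^q]^{2/q}\ \ge\ \frac2q\,[v^q]^{2/q-1}\,\Delta[v^q]\ \ge\ 2c\,[v^q]^{2/q-1}\big[v^{q-2}|\nabla F|^2\big]\ \ge\ 2c\,\big[|\nabla F|^q\big]^{2/q}.$$

The last step is Hölder's inequality. By the induction hypothesis applied to $F$, the right side is at least

$$2\sum_{k=1}^Kc^k\big[|\nabla F_k|^2\big]=\Delta\sum_{k=0}^Kc^k\big[|F_k|^2\big].$$

Hence $[v^q]^{2/q}-\sum_{k=0}^Kc^k[|F_k|^2]$ is radial and subharmonic. It equals $\varepsilon$ at the origin, so it is positive throughout the ball. Letting $\varepsilon\to0$ gives the claim for $K+1$. ∎

### Tuning of the input and of the output

For Lipschitz functions on the sphere, define $D(f,\tilde f)=\sum_k k\,\langle f_k\tilde f_k\rangle$.

**Lemma 2.** *Let $g,\Gamma,c,s$ be as in Theorem 1. For any Lipschitz function $I$, with $r=g(I)$ and $R=\langle r\rangle$,*

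$$\sum_{k\ge1}k\,c^{k-1}\|r_k\|^2\ \le\ \Gamma(R)\,D(I,r). \tag{9}$$

*Proof.* Both sides vanish if $r$ is constant. Otherwise $R$ is an interior rate.

Suppose first that $s>0$. Raising a supporting line of $\Gamma^s$ by $\varepsilon>0$ gives an affine function $\ell$ with $\ell(R)=\Gamma(R)^s+\varepsilon$ and

$$\ell>0,\qquad \Gamma\le\ell^{1/s}\qquad\text{on }[\min r,\max r]. \tag{10}$$

Let $P$ be a primitive of $\ell^{-1/s}$. The map $z\mapsto z-P(g(z))$ is Lipschitz on the range of $I$, with nonnegative derivative almost everywhere. Thus $f=I-P(r)$ and $r$ are both nondecreasing functions of $I$.

We now use the standard Stroock–Varopoulos comparison. The Poisson kernel $p_\rho(x,y)$ is positive and symmetric, and it multiplies the $k$-th harmonic by $\rho^k$. Therefore

$$\sum_k(1-\rho^k)\langle f_kr_k\rangle=\tfrac12\big\langle\!\big\langle\, p_\rho(x,y)\,(f(x)-f(y))\,(r(x)-r(y))\,\big\rangle\!\big\rangle\ \ge0,$$

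where the average is over both $x$ and $y$. Dividing by $1-\rho$ and letting $\rho\to1$ gives $D(f,r)\ge0$, that is,

$$D(I,r)\ge D(P(r),r). \tag{11}$$

Let $U$ be the harmonic extension of $r$ to the ball. Green's formula gives

$$D(P(r),r)=\int_0^1\big[\ell(U)^{-1/s}|\nabla U|^2\big]_\rho\,\rho^{n-1}d\rho. \tag{12}$$

To justify it, apply the formula on smaller balls. As the radius tends to 1, $U$ converges uniformly to $r$ and its radial derivative converges in $L^2$ to $\sum kr_k$.

Since $\ell$ is affine and $U$ is harmonic, $[\ell(U)]_\rho=\ell(R)$ for every $\rho$. This is how the population rate enters. Because $q/(2s)=1-q/2$, Hölder's inequality gives

$$\big[|\nabla U|^q\big]_\rho^{2/q}\le\ell(R)^{1/s}\,\big[\ell(U)^{-1/s}|\nabla U|^2\big]_\rho.$$

Insert this and Lemma 1 into (12), and use $\int_0^1[|\nabla U_k|^2]_\rho\,\rho^{n-1}d\rho=k\|r_k\|^2$. With (11), we obtain

$$\sum_{k\ge1}k\,c^{k-1}\|r_k\|^2\le\ell(R)^{1/s}D(I,r). \tag{13}$$

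Letting $\varepsilon\to0$ proves (9).

If $s=0$, then $n=2$ and $c=0$, and $\Gamma(y)\le\Gamma(R)e^{\beta(y-R)}$ for some $\beta$. For all small $s'>0$, the affine function

$$\ell(y)=\big((1+\varepsilon)\Gamma(R)\big)^{s'}\big(1+s'\beta(y-R)\big)$$

satisfies (10) with exponent $s'$. The derivation of (13) used only (10). Keeping its first term gives $\|r_1\|^2\le(1+\varepsilon)\Gamma(R)D(I,r)$, and we let $\varepsilon\to0$. ∎

### Proof of Theorem 1

Since $J$ is Lipschitz, convolution with $J$ maps $L^2$ boundedly into $H^1$. Hence $k|J_k|$ is bounded, and $A^2$ is a bounded quadratic form on $L^2$. Put $J_k^\pm=\max(\pm J_k,0)$ and

$$X_\pm=\sum_k kJ_k^\pm\langle m_kr_k\rangle,\qquad W^2=\sum_k kJ_k^+\|r_k\|^2,\qquad\lambda=L\Gamma(R).$$

Equation (1) gives

$$\frac\tau2\frac{d}{dt}A^2=-A^2+X_++X_- .$$

For $k\ge1$ we have $I_k=J_km_k$, whatever the value of $h$. Thus $D(I,r)=X_+-X_-$. Condition (3) and Lemma 2 give $W^2\le\lambda(X_+-X_-)$, and the Cauchy–Schwarz inequality gives $X_+\le AW$. If $\lambda>0$, it follows that

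$$X_++X_-=2X_+-(X_+-X_-)\le2AW-W^2/\lambda\le\lambda A^2 .$$

If $\lambda=0$, then $r$ is constant and $X_\pm=0$. In both cases $\frac\tau2\frac{d}{dt}A^2\le(\lambda-1)A^2$, and Grönwall's inequality gives (4). ∎

**The two extensions.** If all $J_k\ge0$, then $X_-=0$ and $W^2\le\lambda AW$. So the amplitude $W$ of $r$ is at most $\lambda A$.

Kulikov's inequality [14, equation (5.1)] states that, for $0<q\le2$ and $f=\sum a_jz^j$ in the Hardy space $H^q$ of the disc,

$$\sum_{j\ge0}|a_j|^2\Big/\binom{j+2/q-1}{j}\le\|f\|_{H^q}^2 .$$

On the ring, write $U=\operatorname{Re}\mathcal F$ with $\mathcal F$ holomorphic, and apply this to $f(z)=\mathcal F'(\rho z)$. Since $2/q=1+1/s$, we get (8) for scalar $U$ with $\prod_{l=1}^{k-1}ls/(ls+1)$ in place of $c^{k-1}$. The rest of the proof is unchanged.

### Steady states under global inhibition

From now on $g$ is smooth and $M=\langle m\rangle$. In an inhibition-dominated network, put $C=g^{-1}(R_0)+\kappa R_0$ and $\delta=\kappa-\|J\|_\infty>0$. For $m\ge0$,

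$$C+u-2\kappa M\ \le\ I\ \le\ C+u-\delta M. \tag{14}$$

In particular, solutions exist for all time. They remain states, because $m(t)$ is an average of $m(0)$ and of past firing rates.

Extend $g^{-1}$ continuously to the whole range of $g$, and let $\Phi(y)=\int_{R_0}^y\big(g^{-1}(y')-g^{-1}(R_0)\big)\,dy'\ge0$. We use Hopfield's energy [18],

$$E(m)=\langle\Phi(m)\rangle-\tfrac12\langle m\,J*m\rangle+\tfrac\kappa2(M-R_0)^2 .$$

**Lemma 3.** *In an inhibition-dominated network with $u=0$, the following hold.*

*(i) Every trajectory is precompact in the uniform norm, and its limit points are steady states.*

*(ii) Along every trajectory, $A^2\ge\langle m\,J*m\rangle\ge-2E(m(0))$.*

*(iii) Every steady state satisfies $|M-R_0|\le R_0\|J\|_\infty/\delta$. The baseline is the only steady state with $A=0$.*

*Proof.* By (14), $m$ and $I$ stay bounded. Hence $r$ is bounded and Lipschitz in $x$, uniformly in time. The same is true of $m(t)-e^{-t/\tau}m(0)$, which gives precompactness.

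Since $g$ is locally Lipschitz and $I$ and $m$ are bounded, there is a constant $K$ with $|g(I)-m|\le K|I-g^{-1}(m)|$. These two differences have a nonnegative product, so

$$\tau\dot E=-\big\langle(I-g^{-1}(m))\,(g(I)-m)\big\rangle\le-\tau^2\|\dot m\|^2/K .$$

The energy is bounded below along the trajectory, so $\|\dot m\|^2$ is integrable in time. Since $\dot m$ is Lipschitz in time, $\|\dot m\|\to0$. This proves (i). Part (ii) follows from the decrease of $E$ and from $\Phi\ge0$.

For (iii), note that $|J*m|\le\|J\|_\infty M$. If $\kappa(M-R_0)>\|J\|_\infty M$, then $I<g^{-1}(R_0)$ everywhere, which forces $M\le R_0$, a contradiction. The opposite sign is excluded in the same way. Thus $\kappa|M-R_0|\le\|J\|_\infty M$, which gives the bound. If $A=0$, then $J*m=0$, and the same argument gives $m\equiv R_0$. ∎

### Proof of Theorem 2

The gain is $s$-concave exactly when $GG''\le(1-s)G'^2$. Substituting $G'=g''/g'$ and $GG''=(g'g'''-g''^2)/g'^2$ gives the second form of (a).

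**(a) implies (b).** This is Theorem 1 with $L=\sigma J_1$ and $\Gamma=G$.

**(b) implies (c).** By Lemma 3(iii), for large $\kappa$ every steady state has $\sigma J_1G(M)<1$. Applying (b) to this constant solution gives $A=0$. So the baseline is the only steady state, and by Lemma 3(i) it attracts all states.

**Failure of (a).** We prove the last assertion of the theorem, which also shows that (c) implies (a). Put $H=1/G=\Phi''$. The second derivative of $G^s$, or of $\log G$ if $s=0$, is a negative multiple of

$$T=H''-(1+s)H'^2/H .$$

If (a) fails, we can therefore choose $R_0$ with $T(R_0)<0$. Below, $H$ and its derivatives are evaluated at $R_0$.

Take first the critical coupling $\sigma_0=H/J_1$. Let $x_1$ be the first coordinate of $x$, and let $Y=x_1^2-1/n$, a harmonic of degree two. Then

$$\langle x_1^4\rangle=\frac{3}{n(n+2)},\qquad\langle x_1^2Y\rangle=\langle Y^2\rangle=\frac{2(n-1)}{n^2(n+2)} .$$

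Consider $m^0=R_0+\varepsilon x_1+\beta\varepsilon^2Y$. Its mean is $R_0$, so its energy does not depend on $\kappa$. In the Taylor expansion of the energy, the terms of order $\varepsilon^2$ cancel and the term of order $\varepsilon^3$ vanishes by symmetry. What remains is

$$E(m^0)=\varepsilon^4\left[\tfrac12\big(H(1-c)\beta^2+H'\beta\big)\langle Y^2\rangle+\tfrac1{24}H''\langle x_1^4\rangle\right]+o(\varepsilon^4).$$

With $\beta=-H'/(2H(1-c))$, the bracket equals

$$\frac1{8n(n+2)}\left(H''-\frac{2(n-1)}{n(1-c)}\,\frac{H'^2}{H}\right)=\frac{T(R_0)}{8n(n+2)}<0,$$

by (2).

Fix a small $\varepsilon$ for which $m^0$ takes interior values and $E(m^0)<0$. Then fix $\sigma<\sigma_0$ so close to $\sigma_0$ that $E(m^0)$ remains negative. The baseline is now stable. For every $\kappa>\sigma\|J\|_\infty$, the states near $m^0$ have energy below $E(m^0)/2$. Lemma 3 gives all the stated properties, with $A_*^2=|E(m^0)|$. ∎

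### Proof of the Corollary

For (i), concavity gives $G(R)\le G(\bar R)+G'(\bar R)(R-\bar R)$. By (4),

$$\limsup_{t\to\infty}\frac1t\log A(t)\le\frac{J_1G(\bar R)-1}{\tau}<0 .$$

For (ii), take $R_0=\bar R$ and $m^0=\bar R+\varepsilon x_1$. For small $\varepsilon$,

$$E(m^0)=\frac{\varepsilon^2}{2n}\left(\frac1{G(\bar R)}-J_1\right)+o(\varepsilon^2)<0 .$$

For each large $\kappa$, Lemma 3 provides a steady state $m^\kappa=g(h^\kappa+J*m^\kappa)$ with $\langle m^\kappa\,J*m^\kappa\rangle\ge-2E(m^0)$. Its mean $M^\kappa$ tends to $\bar R$ as $\kappa\to\infty$.

The functions $J*m^\kappa$ are uniformly bounded and uniformly Lipschitz. At a point where $m^\kappa=M^\kappa$ we have $h^\kappa=g^{-1}(M^\kappa)-J*m^\kappa$, so $h^\kappa$ is bounded too. A subsequence therefore converges uniformly to the required steady state. ∎

### Proof of Theorem 3(i)

For $u=0$, the linearization at the baseline is $-1/\tau$ plus a compact operator. Its spectrum consists of $-1/\tau$, $-(1+\kappa G(R_0))/\tau$ and the numbers $(J_kG(R_0)-1)/\tau$. A stable baseline is thus asymptotically stable in the uniform norm, and its basin is open among nonnegative continuous profiles. The basin contains every nonnegative constant, because constants obey a scalar equation with a strictly decreasing right side. It is therefore enough to bring all initial states close to one fixed constant.

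**Bounded TF.** The states are bounded by $\sup g$. By (14), a sufficiently strong and long pulse brings all of them arbitrarily close to the constant $\sup g$.

**Unbounded TF.** Choose $M_1>0$ so large that

$$g\le M_1/2\quad\text{and}\quad\|J\|_\infty\,g'\le1/2\qquad\text{on }(-\infty,\,C-\delta M_1]. \tag{15}$$

Let $Q>\max(1,M_1)$ and $a=2\kappa(B+2Q)$. Since (6) fails, there is $z>C$ with $g(z)>Q$ and $g(z+a)\le(1+1/Q)\,g(z)$. Apply the pulse of height $z+a-C$ and of duration $t_1$ given by $(1-e^{-t_1/\tau})\,g(z)=Q$.

As long as $m\le B+2Q$, (14) places $I$ in $[z,z+a]$. This in turn gives $m\le B+Q+1<B+2Q$, so the condition holds throughout the pulse. At its end,

$$Q\le m\le Q+B+1 .$$

Now set $u=0$ and count time from the end of the pulse. Write $\operatorname{osc}f=\max f-\min f$. Since $J_0=0$, we have $\operatorname{osc}(J*m)\le\|J\|_\infty\operatorname{osc}m$. While $M\ge M_1$, (14) and (15) give

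$$-M\le\tau\dot M\le-M/2,\qquad\operatorname{osc}r\le\tfrac12\operatorname{osc}m .$$

Thus $M$ reaches $M_1$ at a finite time, which is at least $\tau\log(Q/M_1)$. Until then, Grönwall's inequality gives $\operatorname{osc}m\le(B+1)e^{-t/(2\tau)}$. At that time,

$$\|m-M_1\|_\infty\le(B+1)\sqrt{M_1/Q}.$$

For large $Q$, this places $m$ in the basin of the baseline, whatever the initial state. ∎

### Proof of Theorem 3(ii)

**The network.** Take $a,b,I_0$ from (6). Put $\eta=1/400$, $R_0=2g(I_0)/\eta$ and $\sigma=1/(2G(R_0))$. Choose $w\in(0,1/4)$ so small that

$$\frac{w}{40\pi}\,b^N\ge\frac1\eta,\qquad N=\left\lfloor\frac{\sigma g(I_0)}{aw}\right\rfloor. \tag{16}$$

For $\theta\in[-\pi,\pi]$, let

$$\psi(\theta)=\sin^2\!\big(\min(|\theta|/w,\ \pi/2)\big),\qquad J=\sigma\Big(\frac4w(1-\psi)-1\Big).$$

The function $4(1-\psi)/w$ is nonnegative with mean one. Hence $J_0=0$ and $J_k\le\sigma$, and the baseline is stable. Take any $\kappa>\|J\|_\infty$, and note that $\kappa>\sigma$.

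Put $\Psi=\psi*m$ and $Z=\min\Psi$, and let $\phi$ be a point where this minimum is attained. The input $I$ equals $-4\sigma\Psi/w$ plus an untuned term. We show that the conditions

$$M\ge R_0/2,\qquad Z\le2\eta M+g(I_0) \tag{17}$$

are preserved under every $u\ge0$.

This is enough. The conditions imply $g(I_0)\le\eta M$ and $Z\le3\eta M<M/100$, so at least 99% of the activity lies within $\pi w/2$ of $\phi$. They hold strictly for the sum of a small positive constant and a sufficiently narrow bump of mean $R_0$, and hence on a nonempty open set of states.

**The mean activity.** If $M\le R_0/2$, then $I\ge g^{-1}(R_0)+\kappa(R_0-M)-\sigma M\ge g^{-1}(R_0)$. Thus $r\ge R_0$ and $\dot M>0$, so the first condition in (17) is preserved.

**The shape of the input.** Suppose that $M\ge R_0/2$ and $Z\le M/100$, and rotate so that $\phi=0$. We claim that

$$\tfrac12M\psi(\theta)\ \le\ \Psi(\theta)-Z\ \le\ M\theta^2/w^2. \tag{18}$$

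The function $\psi$ has a Lipschitz derivative, and $2(1-2\psi)\le w^2\psi''\le2$ almost everywhere. Hence $2(M-2\Psi)\le w^2\Psi''\le2M$. Since $\Psi'(0)=0$, the upper bound follows.

For the lower bound, $\sqrt\psi$ is a concave nondecreasing function of the angular distance that vanishes at zero, so it satisfies the triangle inequality. Minkowski's inequality with the probability density $m/M$ gives

$$\Big|\sqrt{\Psi(\theta)/M}-\sqrt{\psi(\theta)}\Big|\le\sqrt{Z/M}\le0.1 .$$

On the arc where $\sqrt\psi\le0.4$, we therefore have $\Psi\le M/4$ and $\Psi''\ge M/w^2$. This gives $\Psi-Z\ge M\theta^2/(2w^2)\ge M\psi/2$. Elsewhere, $\Psi-Z\ge M(\psi-0.2\sqrt\psi)\ge M\psi/2$. This proves (18).

**Concentration of the output.** By (18), the input on the arc $|\theta|\le w/40$ exceeds the input anywhere on the set $\{\psi\ge\eta\}$ by at least

$$\frac{4\sigma}{w}\Big(\frac{\eta M}2-\frac{\eta M}4\Big)=\frac{\sigma\eta M}{w}\ge Na .$$

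Let $z$ be the largest input on $\{\psi\ge\eta\}$. If $z\ge I_0$, then (6) and (16) give $R\ge\frac{w}{40\pi}b^Ng(z)\ge g(z)/\eta$. Otherwise $g(z)\le g(I_0)$. In both cases $r\le\eta R+g(I_0)$ on that set, and so

$$\langle\psi\,r\rangle\le2\eta R+g(I_0).$$

The function $Z$ is locally Lipschitz in time. Wherever $Z$ and $m$ are differentiable, $\dot Z$ equals the time derivative of $\Psi$ at the minimizer $\phi$. Hence, almost everywhere while $Z\le M/100$,

$$\tau\frac{d}{dt}(Z-2\eta M)\le-(Z-2\eta M)+g(I_0).$$

The second condition in (17) is therefore preserved as long as $Z\le M/100$. Since (17) implies the strict inequality $Z<M/100$, it is preserved for all time. ∎
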